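# Boosting Sub-$\sqrt n$ Regret to Logarithmic Regret for Sub-Gaussian Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which gap-dependent regret rates are possible in contextual bandits with changing arm sets and sub-Gaussian noise. Mean rewards are bounded and the best arm leads by $\Delta$. The hypothesis class is otherwise arbitrary, and may be too rich for online regression. Our main result is a black-box reduction called ReBet (Replay and Bet). Given any learner whose regret is at most $\Delta k/100$ at a single horizon $k^2$, ReBet has regret $O(\log n)$ at every horizon $n$. A second reduction turns sub-logarithmic regret into bounded regret. Consequently, the minimax regret of every class is $O(1)$, $\Theta(\log n)$, $\tilde\Theta(\sqrt n)$ or $\Theta(n)$. Uniqueness of the best arm is essential: with ties, every rate $n^\alpha$ with $0<\alpha<1$ occurs.

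## 1 INTRODUCTION

In a contextual bandit, a learner repeatedly sees a context $x_t$, pulls an arm $A_t$ from the arm set $\mathcal A(x_t)$, and receives a noisy reward with mean $f^*(x_t,A_t)$. The function $f^*$ is an unknown member of a known class $\mathcal F$. Performance is measured by
$$\mathrm{Reg}_n:=\sum_{t=1}^n\Big(\max_{a\in\mathcal A(x_t)}f^*(x_t,a)-f^*(x_t,A_t)\Big).$$

When sub-optimal arms trail by a gap $\Delta$, one hopes to beat the worst-case rate $\sqrt n$. For linear classes, Balagopalan and Jun (2025) exhibit a sharp contrast. Their algorithm LinMED has regret polylogarithmic in $n$, while SpannerIGW (Zhu et al., 2022) and EXP2 can suffer $\Omega(\Delta\sqrt n)$. They propose generic hypothesis classes as a next step. Their contrast raises a question about all such classes: can the optimal rate lie strictly between $\log n$ and $\Delta\sqrt n$?

Earlier work gives partial answers. Some classes force regret $\Omega(\sqrt n)$ despite a constant gap (Foster and Rakhlin, 2020). For classes of limited capacity, bounded eluder dimension (Russo and Van Roy, 2013) suffices for polylogarithmic regret, and a weaker variant is necessary (Foster et al., 2021). These upper bounds, like the analysis of LinMED, rely on estimating $f^*$. The closest complete classification concerns apple tasting, a noiseless problem with two actions, where the rates are $1$, $\sqrt n$ and $n$ (Helmbold et al., 2000; Raman et al., 2024). Finite partial monitoring games have a classification in a similar spirit (Bartók et al., 2014). For a fixed arm set, the boundary between bounded and logarithmic regret is studied by Graves and Lai (1997), Bubeck et al. (2013), and Lattimore and Munos (2014).

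In this paper, we answer the question with no complexity assumption on the class and no structure on the arms.

First, $\Delta\sqrt n$ is a universal threshold. A learner that beats it by a factor of 100 at one horizon can be converted into a learner with regret $O(\log n)$ (Theorem 1). The conversion never estimates $f^*$. It runs many copies of the given learner off-policy, using exact sampling probabilities of the kind that LinMED was designed to provide.

Second, a similar collapse occurs below $\log n$ (Theorem 2). Together, the two results leave exactly four rates (Theorem 3). Table 1 compares this with earlier work.

Finally, the classification fails if several arms may be optimal (Theorem 4).

| Work | Class | Noise | Conclusion |
|---|---|---|---|
| Balagopalan and Jun (2025) | Linear | Sub-Gaussian | Polylogarithmic regret |
| Foster et al. (2021) | Limited capacity | Bounded | Eluder dimension is sufficient and weakly necessary |
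| Raman et al. (2024) | Any apple tasting class | None | Rates $1,\sqrt n,n$ |
| This paper | Any | Sub-Gaussian | Rates $1,\log n,\tilde\Theta(\sqrt n),n$ |

*Table 1: Results under a gap condition with adversarial contexts.*

**Organization.** Section 2 defines the model and Section 3 motivates our approach. Section 4 presents ReBet, Section 5 states the main results, and Section 6 treats ties. The proofs of the theorems are in the appendix.

## 2 PRELIMINARIES

**Notations.** For a finitely supported measure $w$ and a function $U$, we write $w(U)=\sum_s w(s)U(s)$ and $|w|=w(1)$. Logarithms are natural. The notation $\tilde\Theta$ hides powers of $\log n$.

**The Contextual Bandit Model.** The context set $\mathcal X$ and the arm sets $\mathcal A(x)$ are countable, which serves only to avoid measurability issues. The class $\mathcal F$ is any set of functions with values $f(x,a)\in[-1,1]$.

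Fix $\Delta\in(0,2]$. A context $x$ is *admissible* for $f$ if some arm $\pi_f(x)$ satisfies
$$f(x,\pi_f(x))\ge f(x,a)+\Delta\qquad\text{for all }a\ne\pi_f(x).$$
Any statement about $\pi_f(x)$ includes the requirement that $x$ is admissible for $f$. We discard hypotheses with no admissible context and contexts admissible for no hypothesis, and assume that something remains.

An *environment* fixes $f^*\in\mathcal F$. It then chooses contexts and noise laws adaptively, possibly with private randomness, subject to the following assumption.

**Assumption 1.** Every $x_t$ is admissible for $f^*$. The reward is $Y_t=f^*(x_t,A_t)+\eta_t$, where $\mathbb E[e^{\theta\eta_t}\mid\text{past},x_t,A_t]\le e^{\theta^2/2}$ for all $\theta\in\mathbb R$.

The learner knows $\mathcal F$, $\Delta$ and $n$. The minimax regret is
$$\mathrm{Reg}^*_n:=\inf_{\text{learners}}\ \sup_{\text{environments}}\mathbb E\,\mathrm{Reg}_n ,$$
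which is nondecreasing in $n$. Let $a_t^*=\pi_{f^*}(x_t)$. An *error* is a round with $A_t\neq a^*_t$. Each error costs between $\Delta$ and $2$.

A *history* $s$ is a list of $|s|$ triples $(x,a,y)$, and $s\oplus(x,a,y)$ appends a triple. We describe a learner $\mathcal B$ by its conditional sampling probabilities $\mathcal B(a\mid s,x)$.

**Littlestone Dimension.** Let $\mathcal C(x)=\{\pi_f(x):f\in\mathcal F\}$ and $M=\sup_x|\mathcal C(x)|$. For $\mathcal G\subseteq\mathcal F$, put $\mathcal G_{x,a}=\{g\in\mathcal G:\pi_g(x)=a\}$.

Consider a complete binary tree in which each internal node carries a context and its two outgoing edges carry distinct arms. The class $\mathcal G$ *shatters* the tree if every root-to-leaf path agrees with $\pi_g$ for some $g\in\mathcal G$. Let $\mathrm{Ldim}(\mathcal G)$ be the supremum of the depths of shattered trees, with $\mathrm{Ldim}(\emptyset)=-1$, and set $L=\mathrm{Ldim}(\mathcal F)$. This is the dimension of Littlestone (1988), in its form for multiclass and partially defined hypotheses (Daniely et al., 2015; Alon et al., 2021).

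When $L,M<\infty$, let $h_{\mathcal G}(x)$ be an arm of $\mathcal C(x)$ that maximizes $\mathrm{Ldim}(\mathcal G_{x,a})$. Two distinct arms cannot both preserve the dimension. So for nonempty $\mathcal G$,
$$a\neq h_{\mathcal G}(x)\ \Longrightarrow\ \mathrm{Ldim}(\mathcal G_{x,a})<\mathrm{Ldim}(\mathcal G).\tag{1}$$

An *expert* $e$ recommends an arm $e_t\in\mathcal C(x_t)$ based on $x_1,\dots,x_t$. Lemma 1 in the appendix gives a set $\mathcal E$ of at most $(nM+1)^L$ experts such that, in every run, some $e^*\in\mathcal E$ has $e^*_t=a_t^*$ for all $t\le n$.

## 3 WARMUP: FINDING THE BEST ARM WITHOUT LEARNING THE REWARDS

One might try to extend LinMED by fitting $f^*$ and exploring according to the distances between hypotheses. For general classes, the fit may be impossible and the distances may mislead.

**Example 1.** The contexts are pairs $(i,j)\in\mathbb N^2$, and we call $i$ the row. The arms are $0$ and $1$, and $\Delta=1/2$. Each hypothesis has at most one *special* row, where the two means are $(0,1)$. At every other context the means are $(\frac12,-1)$ or $(-\frac12,-1)$, with the signs chosen arbitrarily.

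The signs cannot be predicted. Still, two hypotheses that disagree on the best arm at a context differ there by at least $1/2$ on *both* arms, so no exploration seems necessary.

With $N(0,1)$ noise this is correct. Pull arm 0 on the first $C\log n$ visits to a row, then switch to arm 1 if the average of $Y_t^2$ is below $9/8$. By Bernstein's inequality, the regret is $O(\log n)$ for a large enough constant $C$.

Now let the rewards be $\pm1$-valued, which Assumption 1 permits. Choose the signs at random and present $k$ rows of $k$ fresh contexts each. Arm 0 then returns fair coin flips in every row. If, with no special row, the learner tries arm 1 in each row with probability at least $1/2$, it makes at least $k/2$ errors in expectation. Otherwise, make special a row where it does not, and it again makes at least $k/2$ errors in expectation. Hence $\mathrm{Reg}^*_n=\Omega(\sqrt n)$.

The same class can thus have different rates under different noise laws. We therefore work directly with a learner $\mathcal B$ that makes at most $k/100$ expected errors in $k^2$ rounds.

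Suppose we follow a policy $h$ and want to find its errors. A copy of $\mathcal B$ that is shown only rounds where $h$ is wrong will usually depart from $h$ within $k$ rounds. Until it departs, simulating it is free, since it asks for the rewards we observe anyway. It can also depart wrongly only $k/100$ times in expectation. So a copy that is made to depart on the order of $k$ times mostly points to real errors of $h$.

Two obstacles remain. We do not know which rounds to show it, so the experts will bet on departures and we follow copies in proportion to the stakes. Moreover, keeping only the copies that departed would condition $\mathcal B$ on rare events, where its guarantee says nothing. So we also keep the other copies and use inverse propensity weighting.

## 4 REPLAY AND BET (REBET)

ReBet runs in *epochs*, each with a fixed policy $h$. An epoch consists of $k$ *stages*. Each stage takes a *pool* $\rho$, which is a distribution over histories of $\mathcal B$, and returns a new pool.

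A round is a *probe* if $A_t\neq h(x_t)$ and is *quiet* otherwise. Expert $e$ *objects* in round $t$ if $e_t\ne h(x_t)$. A *bet* is a finitely supported measure on histories. Once round $t$ has been played, we define the update of such a measure $w$ by
$$w^+\big(s\oplus(x_t,A_t,Y_t)\big):=w(s)\,\mathcal B(A_t\mid s,x_t).$$
Set $N=\lceil5\cdot10^7\,k^5\log(3n^2)\rceil$.

**Algorithm 1: ReBet**

Keep a list of weighted subclasses, initially just $\mathcal F$ with weight 1. Repeat until round $n$:

1. Let $h$ be the weighted plurality vote of the policies $h_{\mathcal G}$ over the list.
2. Let $\rho$ be the point mass on the empty history. Repeat $k$ times: $\rho\leftarrow\mathrm{Stage}(h,\rho)$.
3. Draw one of the $kN$ probes of this epoch uniformly at random. Let $(x,a)$ be its context and arm.
4. Replace each $\mathcal G$ with $h_{\mathcal G}(x)\neq a$ by the two entries $\mathcal G$ and $\mathcal G_{x,a}$, each with a quarter of its weight.

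**Algorithm 2: Stage$(h,\rho)$**

Give each expert cash $c_e=1/|\mathcal E|$ and no open bet. Set $\rho'=0$. In each round $t$:

1. Each objecting expert with no open bet opens $w_e\leftarrow(c_e/2)\rho$ and sets $c_e\leftarrow c_e/2$.
2. Let $W_t$ be the total mass of the objecting experts' bets. If $W_t>1$, divide these bets by $W_t$ and add the removed parts to $\rho'$. Let $w$ be the sum of the objecting experts' bets, so that $|w|\le1$.
3. Let $q_t(a)=\sum_sw(s)\mathcal B(a\mid s,x_t)$ and $\mu_t=\sum_{a\ne h(x_t)}q_t(a)$. Draw $A_t\sim p_t$, where
$$p_t(h(x_t))=\frac1{1+\mu_t},\qquad p_t(a)=\frac{q_t(a)}{1+\mu_t}\quad\text{for }a\neq h(x_t).\tag{2}$$
4. If the round is quiet, each objecting expert receives cash $3(|w_e|-|w_e^+|)$ and sets $w_e\leftarrow w_e^+$. A bet that has been updated $k$ times is closed and added to $\rho'$.
5. If the round is a probe, add the unit mass $w^+/q_t(A_t)$ to $\rho'$ and leave the bets unchanged. After the $N$-th probe, move all open bets to $\rho'$ and return $\rho'/|\rho'|$.

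A stage lengthens each history by at most $k$, so $\mathcal B$ is never run beyond its horizon $k^2$.

Several ingredients have precedents. Replaying a bandit algorithm on another policy's data goes back at least to Li et al. (2011). The cash rule resembles alpha-investing (Foster and Stine, 2008). The splitting in Algorithm 1 is a standard way to tolerate false labels (Cesa-Bianchi et al., 1996; Auer and Long, 1999). In the noiseless setting, Helmbold et al. (2000) also argue by converting one learner into another.

## 5 MAIN RESULTS

**Theorem 1 (From below $\sqrt n$ to $\log n$).** *Suppose that, for some integer $k\ge1$, a learner $\mathcal B$ has $\mathbb E\,\mathrm{Reg}_{k^2}\le\Delta k/100$ in every environment. Then $L,M<\infty$. For all $n\ge2$ and in every environment, ReBet satisfies*
$$\mathbb E\,\mathrm{Reg}_n\le C(L+1)\,k^2\big(k^5\log n+L\log(nM+1)\big),$$
*where $C$ is a universal constant.*

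In particular, any guarantee of order $o(\sqrt n)$ under Assumption 1 improves to $O(\log n)$.

The analysis of ReBet uses the rewards only through inequality (3) below. Hence, when $L,M<\infty$, the same reduction holds for expected error counts in any feedback model where the environment picks the law of the feedback from a Borel set that depends only on $(f^*,x_t,A_t)$. This covers heavy tails and side observations.

ReBet can also be made OPE-friendly in the sense of Balagopalan and Jun (2025), that is, suitable for off-policy evaluation. Its probabilities (2) are explicit. To make them all positive, sample from a full-support distribution with probability $1/n$ and ignore that round. This adds at most 2 to the regret.

**Theorem 2 (From below $\log n$ to a constant).** *Suppose that, for some integers $r\ge1$ and $m\ge e^{20r}$, a learner has $\mathbb E\,\mathrm{Reg}_m\le\Delta r$ in every environment. Then $\sup_n\mathrm{Reg}^*_n<\infty$.*

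**Theorem 3 (Four rates).** *For every class $\mathcal F$ and every gap $\Delta$, exactly one of the following holds, with implied constants depending on $\mathcal F$ and $\Delta$:*

- *(a)* $\mathrm{Reg}^*_n=O(1)$;
- *(b)* $\mathrm{Reg}^*_n=\Theta(\log n)$;
- *(c)* $\Delta\lfloor\sqrt n\rfloor/100\le\mathrm{Reg}^*_n=O(\sqrt{n\log n})$;
- *(d)* $\Delta n/2\le\mathrm{Reg}^*_n\le2n$.

*Case (d) holds if and only if $L=\infty$ or $M=\infty$.*

All four cases occur. A single hypothesis gives (a). One context with the two mean vectors $(0,-1)$ and $(0,1)$ is the classical instance of (b). Example 1 has $L=1$ and $M=2$, and gives (c). The class of all functions on infinitely many two-armed contexts gives (d).

**The key steps of the proof of Theorem 1.** We assign each history a value, namely the largest expected number of further errors that $\mathcal B$ can be made to commit from there. The argument then has three steps.

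1. Inverse propensity weighting keeps the average value of the pool from growing much, and each probe that is an error lowers it. Hence at most a tenth of the probes in an epoch are errors.
2. While the average value is small, the cash of the correct expert grows exponentially with the number of errors of $h$. Total cash is $O(N)$, so a stage contains only $O(\log n)$ errors.
3. Each completed epoch yields a counterexample to $h$ that is correct with probability about $9/10$ or more. Hence there are $O(L+1)$ epochs in expectation.

## 6 INTERMEDIATE RATES WHEN THE BEST ARM IS NOT UNIQUE

The gap condition of Balagopalan and Jun (2025) allows ties: every arm has gap either zero or at least $\Delta$. Ties do not affect their guarantee for linear classes. For general classes, they change the answer.

**Theorem 4.** *Let $\Delta=1$ and allow ties in Assumption 1.*

- *(i) For every $\alpha\in(0,1)$, some class with finite arm sets has $\mathrm{Reg}^*_n=\Theta(n^\alpha)$.*
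- *(ii) Some class with two arms has $\mathrm{Reg}^*_n=\tilde\Theta(n^{2/5})$.*

The reduction fails here because a learner can depart from a correct policy at no cost.

## 7 CONCLUSION

With a unique best arm, no hypothesis class has an optimal rate strictly between $\log n$ and the $\Delta\sqrt n$ rate of SpannerIGW.

Several questions remain open. Theorem 3 leaves a factor $\sqrt{\log n}$ undetermined in case (c). ReBet has large constants and is not computationally efficient. Unlike LinMED, it needs to know $\Delta$. It also requires a base learner that withstands adaptive contexts, so we do not know whether the same classification holds for i.i.d. contexts.

# Appendix

We repeatedly use Ville's inequality: a nonnegative supermartingale started at 1 ever reaches $1/\delta$ with probability at most $\delta$. We also use $e^z\le1+z+z^2$ for $|z|\le1$. Lemmas 1–3 are stated and proved in Appendix B.

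## A PROOFS

### A.1 Proof of Theorem 1

The learner $\mathcal B$ makes at most $k/100<k^2/2$ expected errors, so Lemma 2 gives $L,M<\infty$. Fix an environment with hypothesis $f^*$.

**The value of a history.** Set $V(s)=0$ for $|s|=k^2$. For shorter histories, set
$$V(s)=\sup_{x,(P_a)}\sum_a\mathcal B(a\mid s,x)\Big(\mathbb 1\{a\ne\pi_{f^*}(x)\}+\mathbb E_{y\sim P_a}V(s\oplus(x,a,y))\Big).$$
Here $x$ ranges over contexts admissible for $f^*$, and $P_a$ ranges over 1-sub-Gaussian laws with mean $f^*(x,a)$.

This is the Bellman recursion of the finite-horizon control problem in which the environment maximizes the errors of $\mathcal B$. So $V$ is universally measurable and $V(\emptyset)$ is the optimal value of that problem (Bertsekas and Shreve, 1978, Chapter 8). In particular, $V(\emptyset)\le k/100$.

Put
$$\gamma=\frac1{800k},\quad G=2k^2,\quad \lambda=\frac{\gamma}{16G^2},\quad\delta=\frac1{3n^2},\quad U(s)=V(s)+\gamma(k^2-|s|).$$
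Then $0\le U\le G$, $U(\emptyset)\le9k/800$, and $N\ge800\lambda^{-1}\log(1/\delta)$. For $|s|<k^2$ and all $x,(P_a)$ as above,
$$\sum_a\mathcal B(a\mid s,x)\Big(\mathbb 1\{a\ne\pi_{f^*}(x)\}+\mathbb E_{y\sim P_a}U(s\oplus(x,a,y))\Big)\le U(s)-\gamma.\tag{3}$$

Call a probe *false* if $A_t\neq a_t^*$.

**Claim 1.** *Consider a stage with input pool $\rho$, and let $v=\rho(U)$. Given the past at its start, the following hold with probability at least $1-3\delta$.*

- *(i) If the stage ends, with $F$ false probes and output pool $\tilde\rho$, then $\tilde\rho(U)\le v+\frac1{800}-\frac F{8N}$.*
- *(ii) If $v\le k/80$, the stage contains at most $C'k(N+\log|\mathcal E|)$ errors, whether or not it ends. Here $C'$ is universal.*

*Proof.* **Step 1: cash and mass.** At any time in the stage, let $P\le N$ be the number of probes so far. Let $D$ be the sum of $\mu_t$ over the quiet rounds so far, and let $S$ be the total cash staked so far.

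Since $\mu_t\le|w|\le1$, each round multiplies $\exp(D/4-P/2)$ by a factor with conditional mean
$$\frac{e^{\mu_t/4}+\mu_te^{-1/2}}{1+\mu_t}\le\frac{1+0.29\mu_t+0.61\mu_t}{1+\mu_t}\le1.$$
So with probability at least $1-\delta$, we have $D\le2N+4\log(1/\delta)\le3N$ throughout the stage.

A quiet round destroys bet mass $\mu_t$ and pays cash $3\mu_t$. Hence $D\le S$, and the total cash equals $1+3D-S\ge0$. The mass removed by rescaling also comes out of the stakes. On the event above, therefore,
$$\max_ec_e\le10N,\qquad\sum_t(W_t-1)_+\le S\le10N.\tag{4}$$
If the stage ends, the final mass $Z=|\rho'|=N+S-D$ satisfies
$$N\le Z\le N+1+2D\le8N.\tag{5}$$

**Step 2: the value of the pool.** Let $\omega$ be the sum of $\rho'$ and all open bets. Let $F$ count the false probes so far, and define
$$\Psi=\omega(U-v)+F.$$
Initially $\Psi=0$. Opening a bet does not change $\Psi$, since $\rho(U-v)=0$. Moving mass from a bet to $\rho'$ does not change it either. So the increment $X$ of $\Psi$ in round $t$ is
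$$X=\begin{cases}w^+(U-v)-w(U-v)&\text{in a quiet round,}\\[2pt] w^+(U-v)/q_t(A_t)+\mathbb 1\{A_t\ne a_t^*\}&\text{in a probe.}\end{cases}$$

Condition on the past and on $x_t$. Let $P_a$ be the conditional law of $Y_t$ given $A_t=a$. When we average over (2), the factors $q_t(a)$ cancel and so do the terms in $v$. By (3),
$$\mathbb EX=\frac1{1+\mu_t}\sum_sw(s)\Big[\sum_a\mathcal B(a\mid s,x_t)\Big(\mathbb 1\{a\notin\{h(x_t),a^*_t\}\}+\mathbb E_{y\sim P_a}U(s\oplus(x_t,a,y))\Big)-U(s)\Big]\le-\frac{\gamma|w|}2 .$$

In a quiet round, $|X|\le2G|w|$. In a probe, $|X|\le2G$, and a probe has probability at most $|w|$. Thus $\mathbb EX^2\le8G^2|w|$ and $|\lambda X|\le 1$, which gives
$$\mathbb Ee^{\lambda X}\le1-\lambda\gamma|w|/2+8\lambda^2G^2|w|=1.$$
So with probability at least $1-\delta$, we have $\Psi\le\lambda^{-1}\log(1/\delta)\le N/800$ throughout. At the end of the stage, $\Psi=Z(\tilde\rho(U)-v)+F$. Together with (5), this proves (i).

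**Step 3: copies depart from a wrong policy.** Assume $v\le k/80$. Call a quiet round a *miss* if $h(x_t)\ne a_t^*$. Split the misses of the stage into consecutive groups of $k$.

For group $i$, start from $\zeta_0=\rho$ and put $\zeta_j=\zeta_{j-1}^+$ at its $j$-th miss. If the group is completed, let $\xi_i=|\zeta_k|\in[0,1]$. These quantities are adapted, since they do not refer to the identity of $e^*$.

Whether a round is a miss is decided before its reward is drawn. At a miss, keeping only the term $a=h(x_t)$ in (3) gives
$$\mathbb E\,\zeta_j(U)+|\zeta_j|\le\zeta_{j-1}(U).$$
Also $|\zeta_j|\le|\zeta_{j-1}|$. Hence $\zeta_j(U)+j|\zeta_j|$, held constant between misses, is a nonnegative supermartingale started at $v$. Given the past at the end of group $i-1$, it follows that
$$\mathbb E\big[\xi_i\mathbb 1\{\text{group }i\text{ is completed}\}\big]\le v/k\le1/80.$$
Since $e^\xi\le1+2\xi$ on $[0,1]$, the conditional mean of $e^{\xi_i-1/4}\mathbb 1\{\text{group }i\text{ is completed}\}$ is at most 1. Let $I$ be the number of completed groups. By Ville's inequality, with probability at least $1-\delta$,
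$$\sum_{i\le I}\xi_i\le I/4+\log(1/\delta).\tag{6}$$

**Step 4: the cash of the correct expert.** This step is pathwise. The expert $e^*$ objects exactly when $h(x_t)\neq a^*_t$. So its $i$-th bet is updated exactly at the misses of group $i$.

Let $c^{(i)}$ be its cash after closing that bet, with $c^{(0)}=1/|\mathcal E|$. Let $\kappa_i\le1$ be the product of the rescaling factors $1/W_t$ applied to the bet. Just before its $j$-th update, the bet is a multiple of $\zeta_{j-1}$ with coefficient at least $\kappa_ic^{(i-1)}/2$. Summing the payments gives
$$c^{(i)}\ge\frac{c^{(i-1)}}2\big(1+3\kappa_i(1-\xi_i)\big)\ge\kappa_i\,c^{(i-1)}\Big(2-\frac32\xi_i\Big)\ge\kappa_i\,c^{(i-1)}\,2^{1-2\xi_i}.$$
The last inequality holds because $2^{1-2\xi}$ is convex and equals $2-\frac32\xi$ at $\xi=0$ and $\xi=1$.

By (4) and $\log W\le W-1$, we have $\prod_i\kappa_i\ge e^{-10N}$. Combining this with (4) and (6),
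$$10N\ge c^{(I)}\ge|\mathcal E|^{-1}e^{-10N}\,2^{I/2-2\log(1/\delta)}.$$
Hence $I=O(N+\log|\mathcal E|)$. Every error is a probe or a miss, so the stage has at most $N+k(I+1)$ errors. This proves (ii). ∎

**Counting epochs.** At most $n$ stages are played. So with probability at least $1-1/n$, the conclusions of Claim 1 hold for all of them. Call this the good event.

On the good event, part (i) shows that every pool has value at most $9k/800+k/800=k/80$. Part (ii) therefore applies to every stage. Summing (i) over a completed epoch and using $U\ge0$ shows that the epoch has at most $8N\cdot k/80=kN/10$ false probes.

Let $T\le n$ be the number of completed epochs. Let $T_{\rm f}$ be the number of these in which the probe drawn in step 3 of Algorithm 1 is false. Since the draw is uniform,
$$\mathbb ET_{\rm f}\le\mathbb ET/10+n\cdot(1/n).\tag{7}$$

The drawn arm $a$ is not the plurality arm $h(x)$. So at least half of the weight is split, and each epoch multiplies the total weight by at most $3/4$.

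Now follow an entry that contains $f^*$. When it is split, follow $\mathcal G$ if the drawn probe is false and $\mathcal G_{x,a}$ otherwise. By (1), the second case occurs at most $L$ times. Therefore $4^{-(L+T_{\rm f})}\le(3/4)^T$, which gives $T\le5(L+T_{\rm f})$. With (7), we obtain $\mathbb ET\le10(L+1)$.

At most $k(T+1)$ stages are played. The expected number of errors is therefore at most
$$(10L+11)\,C'k^2(N+\log|\mathcal E|)+1.$$
Substituting the value of $N$ and $\log|\mathcal E|\le L\log(nM+1)$ proves the theorem. ∎

### A.2 Proof of Theorem 2

Let $\mathcal B$ be the given learner. It makes at most $r<m/2$ expected errors in $m$ rounds, so $M<\infty$ by Lemma 2.

**Step 1: eluder sequences have bounded length.** Following the policy eluder dimension of Foster et al. (2021), call $(x_j,a_j,g_j)_{j\le\ell}$ an *eluder sequence* if $\pi_{g_j}(x_i)=a_i$ for all $i<j$ and $\pi_{g_j}(x_j)\ne a_j$ for all $j$. Suppose that arbitrarily long ones exist. Put $J=\lfloor m/(2r)\rfloor\ge m/(4r)$.

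Take a very long sequence and keep its first element. Partition $[-1,1]$ into intervals of length $1/m$, and group the later indices $j$ by the interval containing $g_j(x_1,a_1)$. Keep the largest group and repeat within it. This yields an eluder sequence of length $J+1$ such that, with $f=g_{J+1}$,
$$|g_j(x_i,a_i)-f(x_i,a_i)|\le1/m\qquad\text{for all }i<j.$$

Present $x_1,\dots,x_J$ in blocks of $2r$ rounds with $N(0,1)$ noise. Let $E_j$ be the event that $\mathcal B$ pulls an arm other than $a_j$ in block $j$.

Under $f$, such a pull is an error. So some $j$ has $\mathbb P_f(E_j)\le r/J\le4r^2/m$. Under $g_j$, present the same first $j$ blocks. The complement of $E_j$ then entails $2r$ errors, so $\mathbb P_{g_j}(E_j)\ge1/2$.

Consider the divergence $\mathrm{KL}(\mathbb P_{g_j}\|\mathbb P_f)$ over the first $j$ blocks. Each round contributes at most 2, and the rounds fall into three kinds:

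- pulls of $a_i$ in blocks $i<j$ contribute at most 1 in total;
- other pulls in these blocks are errors under $g_j$ and contribute at most $2r$;
- block $j$ contributes at most $4r$.

Data processing now gives
$$\tfrac12\log\frac m{4r^2}-\log2\le6r+1.$$
This implies $\log m\le17r$, a contradiction. So eluder sequences have some maximal length $\ell<\infty$.

**Step 2: finitely many experts.** Each string in $\{1,\dots,M\}^\ell$ defines an expert that keeps a subclass $\mathcal G$, initially $\mathcal F$. If $\{\pi_g(x_t):g\in\mathcal G\}$ is a single arm, it recommends that arm. Otherwise it reads its next symbol, recommends the corresponding arm $a\in\mathcal C(x_t)$, and sets $\mathcal G\leftarrow\mathcal G_{x_t,a}$. If no valid symbol is left, it recommends a default arm.

As long as the symbols name the best arms, the rounds where symbols are read form an eluder sequence. So in every run, some member $e^*$ of this set $\mathcal E_0$ is always correct. The size of $\mathcal E_0$ does not depend on $n$.

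**Step 3: a test that needs no exploration.** Take a block of $m$ played rounds $(x_t,A_t,Y_t)$, each selected before its reward is seen. Simulate $\mathcal B$ on these contexts with fresh randomness. If it chooses $A_t$, give it $Y_t$. If it departs from $A_t$, give it an independent $N(0,1)$ reward. Stop and reject at departure number $2r+1$, and accept if this never happens.

Let $\mathbb Q$ be the joint law of the block and the simulation, given the past at the start of the block. Let $\mathbb P$ be the same law, except that a departure to arm $a$ receives an $N(f^*(x_t,a),1)$ reward. Under $\mathbb P$, the learner $\mathcal B$ faces a valid environment. Markov's inequality gives two bounds:

- if every $A_t$ in the block is optimal, then $\mathbb P(\text{accept})\ge1/2$;
- if none is optimal, then $\mathbb P(\text{accept})\le r/(m-2r)\le2r/m$.

The two laws differ in at most $2r$ Gaussian shifts, each of size at most 1. So $\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le e^{2r}$ and $\mathbb E_{\mathbb P}(d\mathbb Q/d\mathbb P)^2\le e^{2r}$. Put $\beta=e^{-2r}/16$. By Cauchy–Schwarz, in the first case
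$$\mathbb Q(\text{accept})\ge e^{-2r}\,\mathbb P(\text{accept})^2\ge4\beta,$$
and in the second case
$$\mathbb Q(\text{accept})\le e^r\sqrt{2r/m}\le2\beta.$$

**Step 4: the learner.** The *type* of an arm $a\in\mathcal C(x_t)$ in round $t$ is the set $\tau=\{e\in\mathcal E_0:e_t=a\}$. For each type, split the rounds in which it is played into consecutive blocks of $m$. Its score is the sum of $\mathbb 1\{\text{accept}\}-3\beta$ over its completed blocks. The learner always plays an arm whose type has the highest score.

An arm is optimal exactly when its type contains $e^*$. So a type is either always right or always wrong, and its first play determines which.

For the analysis, complete each block left unfinished at time $n$ by repeating its last context and arm with Gaussian noise. By Step 3, each started block has a score increment with conditional mean at least $\beta$ for a right type and at most $-\beta$ for a wrong type. The increments lie in an interval of length 1.

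Let $Z_\tau(i)$ be the score after $i\ge0$ blocks. Define
$$H_\tau=\begin{cases}\sup_i\,(-Z_\tau(i))&\text{for a right type,}\\ \sup_i\,(Z_\tau(i)+\beta i/2)&\text{for a wrong type,}\\ 0&\text{for a type that is never played.}\end{cases}$$
Hoeffding's lemma and Ville's inequality show that $H_\tau\ge y$ has probability at most $e^{-4\beta y}$. So $H=\max_\tau H_\tau$ has mean at most $2^{|\mathcal E_0|}/(4\beta)$.

The type of the optimal arm always has score at least $-H$. A wrong type with $i$ completed blocks has score at most $H-\beta i/2$, so it can be played only while $i\le4H/\beta$. The number of errors is thus at most $2^{|\mathcal E_0|}m(1+4H/\beta)$. Its mean is bounded independently of $n$. ∎

### A.3 Proof of Theorem 3

If $L=\infty$ or $M=\infty$, Lemma 2 gives (d). Otherwise Lemma 3 gives $\mathrm{Reg}^*_n=O(\sqrt{n\log n})$.

If in addition $\mathrm{Reg}^*_{k^2}\ge\Delta k/100$ for all $k$, monotonicity in $n$ gives (c). If not, Theorem 1 gives $\mathrm{Reg}^*_n=O(\log n)$.

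In that last case, either $\liminf_n\mathrm{Reg}^*_n/\log n>0$ and (b) holds, or some large $m$ satisfies $\mathrm{Reg}^*_m<\Delta\lfloor(\log m)/20\rfloor$. Theorem 2 then gives (a). The four cases are mutually exclusive. ∎

## B LEMMATA

**Lemma 1** (after Ben-David et al., 2009). *If $L,M<\infty$, there is a set $\mathcal E$ of at most $(nM+1)^L$ experts such that, in every run, one of them recommends $a^*_t$ for all $t\le n$.*

*Proof.* An expert is a list of at most $L$ pairs, each consisting of a round and an index in $\{1,\dots,M\}$. It keeps a subclass $\mathcal G$, initially $\mathcal F$. In unlisted rounds it recommends $h_{\mathcal G}(x_t)$. In a listed round it recommends the indexed arm $a\in\mathcal C(x_t)$, or a default arm if the index is too large, and sets $\mathcal G\leftarrow\mathcal G_{x_t,a}$.

Given a run, list each round in which $h_{\mathcal G}(x_t)\neq a^*_t$, together with the index of $a_t^*$. Then $f^*$ stays in $\mathcal G$. By (1), the list has at most $L$ entries. ∎

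**Lemma 2.** *If $L=\infty$ or $M=\infty$, then for every learner the supremum over environments of its expected number of errors is at least $n/2$.*

*Proof.* Use $N(0,1)$ noise. By comparison with pure-noise rewards, $n$ rewards carry at most $n/2$ nats of information about $f^*$.

Suppose $M=\infty$. Repeat a context at which $K$ hypotheses have distinct best arms, and draw $f^*$ uniformly among them. By Fano's inequality, each pull is optimal with probability at most $(n/2+\log2)/\log K$. Let $K\to\infty$.

Suppose $L=\infty$. Take a shattered tree of depth $nK$, a uniformly random path $\sigma\in\{0,1\}^{nK}$, and an $f^*$ that agrees with this path. In round $t$, draw $i_t$ independently and uniformly from $\{(t-1)K+1,\dots,tK\}$. Present the context at the node reached by $\sigma_{<i_t}$.

Let $\mathcal H$ consist of the history before round $t$ and $i_1,\dots,i_{t-1}$. The earlier contexts are determined by these indices and $\sigma_{\le(t-1)K}$. By the chain rule,
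$$\sum_{i=(t-1)K+1}^{tK}I(\sigma_i;\mathcal H\mid\sigma_{<i})\le I(\sigma;\mathcal H\mid\sigma_{\le(t-1)K})\le n/2.$$
Pulling the best arm amounts to guessing $\sigma_{i_t}$. By Pinsker's and Jensen's inequalities, this succeeds with probability at most $1/2+\sqrt{n/(4K)}$. Let $K\to\infty$. ∎

**Lemma 3.** *If $L,M<\infty$, then $\mathrm{Reg}^*_n=O(\sqrt{n\log n})$.*

*Proof.* Let $\theta=\Delta/8$ and $\varepsilon=\sqrt{(\log n)/n}$. Each $e\in\mathcal E$ has a score $S_e$, initially 0. With probability $\varepsilon$, pull a uniformly random arm of $\mathcal C(x_t)$ and add $\theta Y_t$ to the scores of the experts that recommended it. Otherwise pull the plurality arm under the weights $e^{S_e}$.

Let $S^*$ be the score earned by recommending $a^*_t$ in every round, and let $\Phi=\sum_ee^{S_e-S^*}$. By Lemma 1, $\Phi\ge1$. In round $t$, the term of a correct expert is unchanged. The term of a wrong expert is multiplied by a factor with conditional mean at most
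$$1+\frac\varepsilon{|\mathcal C(x_t)|}\Big(e^{\theta f^*(x_t,e_t)+\theta^2/2}+e^{-\theta f^*(x_t,a^*_t)+\theta^2/2}-2\Big)\le1+\frac{\varepsilon(4\theta^2-\theta\Delta)}{|\mathcal C(x_t)|}\le1-\frac{\varepsilon\Delta^2}{16M}.$$

When the plurality arm is wrong, wrong experts hold at least half of the weight. Let $Q$ count these rounds. Then $\Phi\exp(\varepsilon\Delta^2Q/(32M))$ is a supermartingale started at $|\mathcal E|$. Jensen's inequality gives $\mathbb EQ\le32M\log|\mathcal E|/(\varepsilon\Delta^2)$. The expected number of errors is at most $\varepsilon n+\mathbb EQ=O(\sqrt{n\log n})$. ∎

## C ARGUMENTS FOR TIED ARMS

### C.1 Proof of Theorem 4(i)

Context $i\ge1$ has $K_i=\lceil i^{1-\alpha}\rceil+1$ arms. Let $\mathcal F$ contain every function that has, at each context, one *bad* arm with mean $-1$ and all other arms with mean $1$.

**Lower bound.** Present the contexts $1,\dots,n$ with independent, uniformly random bad arms. The expected regret is $\sum_{i\le n}2/K_i=\Omega(n^\alpha)$.

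**Upper bound.** Treat each context separately. Draw a uniformly random arm, keep it until the sum of its rewards since the draw is at most $-1$, and then draw again.

A good arm has $\mathbb Ee^{-2Y_t}\le1$, so it is ever dropped with probability at most $e^{-2}$. Each draw is good with probability at least $1/2$, so the expected number of draws is below 3. Each draw is bad with probability $1/K_i$. A bad arm survives $t$ pulls with probability at most $e^{-(t-1)^2/(2t)}$, which is summable in $t$.

Given the past at its first visit, context $i$ therefore costs $O(1/K_i)$ in expectation. At most $n$ contexts are visited, and $K_i$ is nondecreasing. So the regret is $O(\sum_{i\le n}1/K_i)=O(n^\alpha)$. ∎

### C.2 Proof of Theorem 4(ii)

Use the contexts and arms of Example 1. Each hypothesis has at most one special row, where the means are $(0,1)$. Every other context is either tied, with means $(0,0)$, or *costly*, with means $(1,0)$. Let $n\ge2$ and $R=\lceil n^{2/5}\rceil$.

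**Lower bound.** Present $\lfloor n/R\rfloor$ rows of $R$ fresh contexts each, with $\pm1$-valued rewards. Make each non-special context costly independently with probability $\eta=1/(4\sqrt R)$. Let $\mathbb P_0$ be the law with no special row, and let $E_i$ be the event that arm 1 is pulled in row $i$.

If $\mathbb P_0(E_i)\ge1/2$ for all $i$, the expected regret is at least $\eta\lfloor n/R\rfloor/2=\Omega(n^{2/5})$.

Otherwise, make special a row $i$ with $\mathbb P_0(E_i)<1/2$. Until arm 1 is first pulled in that row, the only change is that at most $R$ rewards have mean $0$ instead of $\eta$. The divergence is at most $R\eta^2=1/16$. By Pinsker's inequality, $E_i$ fails with probability at least $1/4$. The expected regret is then at least $R/4$.

**Upper bound.** Treat each row separately, and let $\ell=3\log n$. Pull arm 0 on the first $R$ visits. Afterwards, pull arm 1 with probability $1/R$ and arm 0 otherwise. As soon as the first $t$ rewards of some arm in this row sum to more than $\sqrt{2t\ell}$, commit to that arm in this row.

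With probability at least $1-4/n$, all the corresponding noise sums are at most $\sqrt{2t\ell}$ in absolute value. On this event, the learner commits only to an arm that has had a positive mean in the row. Such an arm is optimal throughout the row.

In the special row, commitment occurs within $8\ell+1$ pulls of arm 1. This costs $O(R\ell)$ in expectation.

In any other row $i$, visited $n_i$ times, regret comes only from pulls of arm 1 at costly contexts. Before commitment, arm 0 is pulled at no more than $2\sqrt{2n_i\ell}+1$ costly contexts. Only rows with $n_i>R$ reach the randomized phase, and these rows satisfy $\sum_i\sqrt{n_i}\le n/\sqrt R$. In that phase, the expected number of costly pulls of arm 1 is $1/(R-1)$ times that of arm 0.

The total expected regret is therefore $O(R\ell+n\sqrt\ell/R^{3/2})=O(n^{2/5}\log n)$. ∎
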